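# Active Security for Two-party Differential Privacy from Ideal OT, with Overhead Independent of the Security Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Two dataholders can reach the accuracy of the central model of differential privacy (DP) by evaluating a mechanism with secure computation. Against active adversaries, known protocols then pay a factor that grows with the security parameter $\kappa$ for every gate of a Boolean query circuit. We show that DP does not require this factor. We assume ideal oblivious transfer (OT) and static corruptions, and measure cost as Boolean circuit size.

For every integer-valued query and $\varepsilon\le 1$, we give an $(\varepsilon,0)$-SIM\*-CDP protocol for the geometric mechanism in which $\kappa$ contributes only an additive term. The cost of a gate is polylogarithmic in $1/\varepsilon$ and in how far a fault in that gate can move the answer. For constant $\varepsilon$, this gives constant overhead for every sum of per-record functions and for the quadratic-size circuit for the longest common subsequence. In particular, the inner-product of two length-$N$ vectors with bounded entries costs $O(N)+\mathrm{poly}(\kappa,\log N)$.

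The protocol realises a relaxation of secure function evaluation. Cheating may go unnoticed with an arbitrarily small constant probability $\gamma$. The outcome is $\varepsilon$-DP also in that event, and accepted errors obey a tail bound at the scale of the noise. If the noise is changed by $\gamma$ in statistical distance, cheating achieves nothing beyond a differentially private abort. The results are asymptotic and the hidden constants are large.

**Keywords:** Differential privacy, Two-party computation, Active security, Computational overhead

## 1 Introduction

When a dataset is split between two parties, statistical DP (SDP) is much less accurate than the central model. For the inner-product of $N$-bit vectors the error is about $\sqrt N$ instead of constant [25]. Computational DP (CDP) closes the gap by letting the parties emulate the trusted dataholder with secure computation [4, 27]. Meisingseth, Rechberger and Schmid [26], whose paper we call *MRS*, carry out this programme for active adversaries. They introduce SIM\*-CDP, which asks that the protocol UC-realises *some* ideal functionality in which the adversary's view is SDP. They satisfy it for the geometric mechanism by realising secure function evaluation (SFE).

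Noise is sampled once per query, so on large datasets the cost lies in evaluating the query with active security. The inner-product protocol of MRS performs $N$ authenticated multiplications of $\kappa$-bit numbers. This reflects a general obstacle. Boolean circuits can be evaluated with constant overhead against passive adversaries [18, 22]. Against active adversaries, the best general overhead we know of is polylogarithmic in $\kappa$ and the circuit size [10, 16, 23], and making it constant is a long-standing open problem [6]. However, SIM\*-CDP does not insist on SFE. We ask whether this freedom can remove the cost of active security while keeping $\delta=0$ and central accuracy.

**Our result.** Give each gate $g$ of the query circuit a *fault weight* $w_g$. This bounds, in units of the sensitivity, how far a fault in $g$ can move the answer (Definition 6.1). With ideal OT, we compute the geometric mechanism with $(\varepsilon,0)$-SIM\*-CDP against static active corruptions at cost

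$$\sum_g \mathrm{polylog}\Big(\frac{2w_g}{\varepsilon\gamma}\Big),$$

plus an additive term polynomial in $\kappa$ and in the logarithms of the other parameters (Theorem 6.2). Here $\varepsilon\le1$, and $\gamma$ bounds the probability that cheating is accepted. The parameter $\gamma$ is not a probability of privacy failure. In a tree of adders, the number of gates falls geometrically as their weight doubles, so the sum is linear in the circuit size. Table 1 compares the resulting costs.

| Protocol | Corruptions | Functionality | Leading cost |
|---|---|---|---|
| GMW [18] | passive | SFE | $O(N)$ |
| MRS [26] | active | SFE with abort | $\Omega(N\kappa)$ |
| General compilers [10, 16, 23] | active | SFE with abort | $N\,\mathrm{polylog}(N,\kappa)$ |
| This work | active | Figure 1 | $O(N)$ |

*Table 1: Bit operations for the inner-product of $N$-bit vectors with central accuracy, for constant $\varepsilon,\gamma$ and with ideal OT.*

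**Why short checks seem useless.** In the passive GMW protocol, an active adversary can flip any wire. Suppose that a count is $2^j-1$ or $2^j$, depending on one record. Flipping its $j$ low bits gives $0$ or $2^{j+1}-1$, and the noise no longer hides the record. Checks of constant length stop this attack only with constant probability. Whenever the protocol does not abort, the adversary knows that the attack has worked, so $\delta$ is a constant.

**Measuring damage instead of aborting.** We never open a check. The failed checks are added up inside the computation, each with its weight. This secret estimate of the damage sets both the scale of the noise and the probability of releasing anything. Detected cheating thus sometimes produces an output, and these outputs mask those of undetected cheating.

Two things make this work. First, the release depends polynomially on the estimate, so the estimate only needs a small *relative* error, which short checks can provide. Second, our checks are all-or-nothing: an attack either has exactly the effect of shifting inputs and outputs, or it destroys the output with high probability. The usual guarantee of a small additive simulation error would not do. It allows an attack that normally does nothing and occasionally leaks, and nothing would mask that leak.

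**Contributions:**

- We formulate an ideal functionality in which undetected cheating is possible but remains private and accurate (Section 3).
- We compile any Boolean circuit into an all-or-nothing circuit, with overhead depending only on the error level and the output length (Section 4).
- We give a release procedure calibrated to the estimated damage and use it to prove the main theorem (Sections 5 and 6).
- With ideal OT and constant $\varepsilon,\gamma$, we obtain constant overhead for sums, for the longest common subsequence, and for every pure SDP mechanism given by a circuit with constantly many output bits (Sections 6.1 and 6.2). To our knowledge, no linear-size protocol for the inner-product with central accuracy and privacy against active adversaries was known.

We do not solve the constant-overhead problem for standard SFE.

**Related works.** Much of the work on DP inside secure computation concerns noise sampling [11, 12, 13, 26]; see [8] for a survey. Sampling affects only our additive term. Recent actively secure aggregation with DP [30] assumes an honest majority among three servers. Some assumption like OT is unavoidable for us, since accurate two-party CDP protocols for the inner-product imply OT [20]. Boyle et al. [6] generate actively secure OTs with constant overhead from standard OT, a correlation-robust local pseudorandom generator and sparse LPN. This motivates counting an OT as one gate. They also relate the general overhead problem to fault-tolerant computation.

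Genkin et al. [15] showed that active attacks on GMW are additive attacks on the circuit, and protected circuits over large fields with constant overhead. Genkin, Ishai and Weiss [16] treat Boolean circuits, with polylogarithmic overhead, by emulating virtual parties in the spirit of [23]. Our compiler takes from these works the use of virtual parties, locally random wires, multiplicative tags and output randomisation. What we add is the exact dichotomy.

Our ideal functionality borrows from covert security [2], input-dependent abort [21] and computation with DP leakage [19]. In covert security an undetected cheater learns the honest input, whereas ours sees only an $\varepsilon$-SDP outcome. Heavy-tailed noise with a secret scale comes from smooth sensitivity [28]. Mixing with a uniform output to obtain pure DP is a known device, used for instance in [3].

## 2 Preliminaries and Notation

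Logarithms written $\log$ are binary, and bits and bit strings are added modulo 2. As in MRS, we take $\varepsilon$ to be the inverse of a positive integer, and we do the same for $\gamma$. All circuit sizes and bit-lengths are polynomial in $\kappa$. Proofs that are not given in place are found in Appendix A.

### 2.1 Secure Computation

A *circuit* has input gates, random gates that output fair coins, and binary gates. A binary gate computes some function $\varphi(u,v)=\varphi_0+\varphi_1u+\varphi_2v+\varphi_3uv$. An *additive attack* $A$ assigns fixed bits $a_1,a_2,a_3$ to every binary gate and makes it compute $\varphi(u+a_1,v+a_2)+a_3$. We write $B^A$ for the circuit $B$ under attack $A$.

We use the UC framework [7] with static active corruptions and ideal bit-OT. The *size* of a protocol is the total number of gates in the circuits of the honest parties, where an OT call counts as one gate. We rely on two classical results.

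**Fact 2.1** ([23, 24]). *SFE with abort of a randomised circuit of size $s$ can be UC-realised from ideal OT with statistical error $2^{-\kappa}$ and size $\mathrm{poly}(s,\kappa)$.*

**Fact 2.2** ([1, 5]). *Let $m=3t+1$. Every $m$-party functionality given by a randomised circuit of size $s$ has a synchronous protocol over private channels that is perfectly secure, without abort, against $t$ static active corruptions. The parties are circuits of size $s\cdot\mathrm{poly}(m)$, and the simulator is efficient.*

For this form of Fact 2.2, one works over a binary field of size $O(m)$, maps inputs to bits by the trace, and replaces broadcast by deterministic Byzantine agreement [14]. Each gate is then handled by a subprotocol whose size depends only on $m$.

In the two-party *GMW protocol* [18], the value of every gate is XOR-shared. Each party tosses its own share of a random gate, and affine operations are local. To multiply $u$ and $v$, party $P_i$ offers $(\rho_i,\rho_i+u_i)$ in an OT for a fresh bit $\rho_i$, and the other party chooses with its share of $v$. The new share of $P_i$ is $u_iv_i+\rho_i$ plus the bit it received. We never open any shares. The next lemma is due to [15], and we include a proof of the form we need.

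**Lemma 2.3.** *Let one party be actively corrupted in a GMW evaluation of $B$. The bits it receives are uniform, and independent of each other and of the honest party's shares of the input and random gates. The honest party's shares are the values of $B^A$ on those shares, for an additive attack $A$ that is efficiently computable from the adversary's OT inputs and outputs.*

We also use an algebraic manipulation detection code from [9]. A bit $\beta$ is encoded as

$$\mathsf{Enc}_\lambda(\beta)=(\beta,\rho,\rho^3+\beta\rho)$$

for a fresh uniform $\rho\in\mathbb F_{2^\lambda}$. Strings are encoded bit by bit, and are *valid* if every block has this form. A uniform string is valid with probability at most $2^{-\lambda}$. A fresh encoding plus a fixed nonzero string is valid with probability at most $2\cdot2^{-\lambda}$, because some $\rho$ must be a root of a nonzero polynomial of degree at most two.

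### 2.2 Differential Privacy

The parties hold bit strings $x$ and $y$ of fixed lengths, and each input domain has an adjacency relation. Every string of the right length is a legal input. A mechanism $V$ is *$\varepsilon$-SDP* if $\mathbb P(V(x)=z)\le e^\varepsilon\,\mathbb P(V(x')=z)$ for all adjacent $x,x'$ and all $z$. For a mechanism of two inputs we require this in each input when the other is fixed.

*Definition 2.4 (SIM\*-CDP, from MRS).* A protocol is $(\varepsilon,0)$-SIM\*-CDP for a functionality $\mathcal F$ if it UC-realises $\mathcal F$ and the view of every ideal-world adversary is $\varepsilon$-SDP in the honest input.

A query $f(x,y)\in\mathbb Z$ has sensitivity at most $\Delta\in\mathbb N$ if replacing one input by an adjacent one changes $f$ by at most $\Delta$. With $\alpha=\varepsilon/\Delta$, we use the geometric distribution [17] and a heavy-tailed distribution on $\mathbb Z$:

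$$\mathrm{Geo}(z)=\tanh(\alpha/2)\,e^{-\alpha|z|},\qquad \tau(z)=\frac{(32+\alpha|z|)^{-4}}{S}.$$

Here $S$ is the normalising constant. Comparison with an integral gives $\frac13\le 32^3\alpha S\le1$. Hence $\tau(z)\ge\frac{\alpha}{32}e^{-\alpha|z|/8}$, and so $\mathrm{Geo}\le16\tau$. It also follows that $\tau$ has second moment $O(1/\alpha^2)$ and gives mass $O(k^{-3})$ to $\{|z|>k/\alpha\}$.

Throughout, the noise $\mu$ is either $\mathrm{Geo}$ or the mixture $(1-\gamma)\mathrm{Geo}+\gamma\tau$. In both cases $\mu\le16\tau$, and the mechanism $f+\mu$, which adds a sample of $\mu$ to $f$, is $\varepsilon$-SDP.

## 3 An Ideal Functionality with Harmless Cheating

We describe everything for a corrupted $P_2$, as the other case is symmetric. Let $\mathcal M(x,y)$ be an $\varepsilon$-SDP mechanism. Let $\mathcal E(x,y)$ be a distribution on the same range, which we call the *envelope*.

*Definition 3.1 (Admissible deviation).* A deviation is a pair $(y',V)$, where $y'$ is an input and $V$ is a mechanism that takes $x$ and may output $\perp$. It is admissible if $V$ is $\varepsilon$-SDP and, for all $x$ and all $z\ne\perp$,

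$$\mathbb P(V(x)=z)\le\gamma\cdot\mathbb P(\mathcal E(x,y')=z).\tag{1}$$

> **Functionality $\mathcal F_{\mathcal M,\mathcal E}$**
>
> **Parameters:** A set $\mathcal V$ of admissible deviations, indexed by bit strings.
>
> **No corruptions:** On inputs $x$ and $y$, send one sample of $\mathcal M(x,y)$ to both parties.
>
> **Party $P_2$ corrupted:** Receive $x$ from $P_1$ and one of two messages from the adversary.
> - On $(\mathsf{Input},y')$, sample $z\leftarrow\mathcal M(x,y')$.
> - On $(\mathsf{Cheat},y',V)$ with $(y',V)\in\mathcal V$, sample $z\leftarrow V(x)$.
>
> Send $z$ to the adversary, who decides whether $P_1$ receives $z$ or $\perp$.

*Figure 1: The ideal functionality. Without the message $\mathsf{Cheat}$ it is SFE with abort.*

**Privacy.** The adversary makes one choice, independently of $x$, and then sees one $\varepsilon$-SDP outcome. Any protocol that realises $\mathcal F_{\mathcal M,\mathcal E}$ is therefore $(\varepsilon,0)$-SIM\*-CDP. The same $\varepsilon$ covers the abort and the honest party's output, so both may be published.

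**Correctness.** By (1), cheating is accepted with probability at most $\gamma$. For numerical queries we take $\mathcal M=f+\mu$ and $\mathcal E=f+\tau$. A cheater then makes $P_1$ accept a value further than $k\Delta/\varepsilon$ from $f(x,y')$ with probability $O(\gamma/k^3)$. As with ordinary aborts, this probability is not conditioned on acceptance.

If $\mu$ is the mixture, then $\gamma\mathcal E\le\mathcal M$ pointwise. In that case $V(x)$ is the same as drawing a correct sample $z\leftarrow\mathcal M(x,y')$ and keeping it with probability $\mathbb P(V(x)=z)/\mathbb P(\mathcal M(x,y')=z)$. The only difference from SFE is then that an abort may depend on $x$, in a differentially private way.

## 4 All-or-nothing Circuits

**Theorem 4.1.** *Let $B$ be a circuit of size $s$ with $L$ output bits, and let $\lambda\in\mathbb N$. The circuit $\hat B=\mathsf{Harden}(B,\lambda)$ has size $s\cdot\mathrm{poly}(\lambda,L)$ and the same output distribution as $B$ on every input. Every additive attack $A$ on $\hat B$ can be efficiently classified as one of the following.*

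- ***Light.*** *There is an efficiently samplable pair $(\delta_{\rm in},\delta_{\rm out})$, independent of the input and of the coins of $B$, such that $\hat B^A(\mathbf c)$ is distributed exactly as $B(\mathbf c+\delta_{\rm in})+\delta_{\rm out}$ for every $\mathbf c$.*
- ***Heavy.*** *For every $\mathbf c$, the output $\hat B^A(\mathbf c)$ is within statistical distance $2^{-\lambda}$ of uniform.*

The construction is given in Algorithm 1. Its checks are local, and each has its own keys. If few checks are disturbed, the attack amounts to corrupting a few virtual parties. If many are disturbed, their values cannot be guessed, and the last step randomises the output.

> **Procedure $\mathsf{Harden}(B,\lambda)$**
>
> Set $t=448(\lambda+\lceil\log L\rceil)$ and $m=3t+1$.
>
> **(1) Virtual parties.** Consider the functionality that takes $\mathbf c_1,\dots,\mathbf c_m$ and returns a uniform XOR-sharing of $B(\sum_i\mathbf c_i)$. Write its protocol from Fact 2.2 as one circuit $\Gamma$, whose gates we call *logical*. Each is owned by a party who knows its operands. Insert copy gates, and fresh random gates as dummy operands, so that every binary gate has two distinct operands and every gate is an operand at most twice. The circuit $\hat B$ first splits its input into $m$ uniform XOR-shares, which are the inputs of $\Gamma$.
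>
> **(2) Masks.** Represent each logical gate $g$ by two bits $g^0,g^1$ that sum to its value. The *mask* $g^0$ is a fresh random gate.
> - If $g$ is an input or random gate with value $\beta$, set $g^1=g^0+\beta$.
> - If $g=\varphi(g_1,g_2)$, expand $\varphi(g_1^0+g_1^1,\,g_2^0+g_2^1)=\sum_{i,j}\psi_{ij}(g_1^i,g_2^j)$. The *block* of $g$ computes the four terms with one gate each and adds them one at a time to $g^0$, ending in $g^1$.
>
> Call $g^0$, the partial sums and $g^1$ the *accumulators* of $g$.
>
> **(3) Checks.** For every accumulator or $\psi$-gate $u$, add a random key $\mathsf k_u$ and a tag $\mathsf t_u=u\,\mathsf k_u$. For each of the eight binary gates $r=\chi(u,v)$ of a block, compute
> $$\mathsf e_r=\mathsf k_u\mathsf k_v\mathsf t_r+\chi_0\mathsf k_u\mathsf k_v\mathsf k_r+\chi_1\mathsf t_u\mathsf k_v\mathsf k_r+\chi_2\mathsf k_u\mathsf t_v\mathsf k_r+\chi_3\mathsf t_u\mathsf t_v\mathsf k_r,$$
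> using two AND gates for each product that is present and XOR gates for the sum.
>
> **(4) Output.** Let $o_j$ be the sum of $g^0+g^1$ over the $j$-th output gates $g$ of all parties. Output $o_j+\sum_rR_{j,r}\,\mathsf e_r$ for $j=1,\dots,L$, where the $R_{j,r}$ are fresh random gates.

*Algorithm 1: The all-or-nothing compiler.*

## 5 A Geometric Mechanism Calibrated to Damage

The last step of our protocol receives a possibly wrong value $\bar f$ and an estimate $d$ of the damage.

> **Procedure $\mathsf{Release}(\bar f,d)$**
>
> (1) If $d=0$, sample $Z\leftarrow\mu$ and output $\bar f+Z$.
>
> (2) If $d\ge1$, sample $Z\leftarrow\tau$. Output $\bar f+Z$ with probability $\frac\gamma2\Big(\frac{32+\alpha|Z|}{32d+\alpha|Z|}\Big)^4$, and otherwise output $\perp$.

*Algorithm 2: The release procedure.*

The procedure outputs $\bar f+z$ with probability $h_d(z)$, where

$$h_0=\mu,\qquad h_d(z)=\frac{\gamma}{2S}\,(32d+\alpha|z|)^{-4}\quad\text{for }d\ge1 .$$

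The next lemma considers damaged components of weights $w_i$, where $\xi_i=1$ means that component $i$ escapes detection. It says that the output distribution is almost determined by the correct answer $f_0$ and the true damage $W$. It does not matter how the errors and the detection depend on the data.

**Lemma 5.1.** *There is an absolute constant $c_0>0$ such that the following holds with $p(w)=c_0\varepsilon\gamma\,w^{-9}$. Let $w_1,\dots,w_n$ be positive integers with sum $W\ge1$, and let $f_0\in\mathbb Z$. Let $\bar f,d$ be random integers and $\xi_1,\dots,\xi_n$ random bits such that*

1. *$|\bar f-f_0|\le\Delta W$ always,*
2. *$W-\sum_iw_i\xi_i\le d\le W$ always,*
3. *$\mathbb P(\xi_i=1\text{ for all }i\in J)\le\prod_{i\in J}p(w_i)$ for every set $J$.*

*Then, for all $z\in\mathbb Z$,*

$$e^{-\varepsilon/4}\,h_W(z-f_0)\le\mathbb P(\mathsf{Release}(\bar f,d)=z)\le e^{\varepsilon/4}\,h_W(z-f_0).$$

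## 6 A Protocol Whose Cost Follows the Fault Weights

A *query circuit* $C$ is a deterministic Boolean circuit in which each gate has at most two incoming and two outgoing wires. Each input bit enters one gate, and the output wires leave gates and spell out $f(x,y)\ge0$ in binary. Any deterministic circuit can be put in this form at a constant factor in size.

*Definition 6.1 (Fault weights).* Positive integers $(w_g)$ are fault weights for $C$ if the following holds for every input $(x,y)$ and every set $T$ of gates. If the gates in $T$ put arbitrary bits on their outgoing wires and all other gates work correctly, then the output differs from $f(x,y)$ by at most $\Delta\sum_{g\in T}w_g$. We write $w_{\rm tot}=\sum_gw_g$.

**The network.** We extend $C$ to a network of *nodes*. The gates of $C$, sorted by decreasing weight, are the leaves of a binary tree whose nodes at height $j$ cover consecutive groups of $2^j$ leaves. The weight $w_\nu$ of a node $\nu$ is the total weight of its leaves. Above the top of this tree we place the *root*, of weight $w_{\rm tot}$, which also receives the output wires of $C$. Every other node has a *report wire* to its parent.

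Each wire into $\nu$ is encoded with $\mathsf{Enc}_{\lambda_\nu}$, where $\lambda_\nu=\lceil\log(2/p(w_\nu))\rceil$. The nodes behave as follows.

- A node is *alarmed* if one of its incoming wires is invalid. It reads invalid wires as zero.
- An alarmed node reports $w_\nu$. Any other node reports the sum of its children's reports, capped at $w_\nu$. For a leaf this sum is zero.
- A leaf also evaluates its gate of $C$.
- The root reads $\bar f$ from the output wires of $C$, lets $d$ be its own report, and outputs $\mathsf{Release}(\bar f,d)$.

For a node $\nu$ other than the root, let $B_\nu$ be the circuit that decodes, applies these rules and freshly encodes its outputs. Let $\Lambda_\nu$ be the sum of the encoding parameters of its outgoing wires. We obtain $\hat C$ by connecting the circuits $\mathsf{Harden}(B_\nu,\Lambda_\nu)$.

> **Protocol $\pi$**
>
> **Inputs:** Each party encodes its input bits and uses the encodings as its shares. Its shares of the other party's input wires are zero.
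>
> **Evaluation:** The parties evaluate $\hat C$ with the passive GMW protocol.
>
> **Finishing:** The parties input their shares of the wires entering the root to the protocol of Fact 2.1. It adds the shares, evaluates the root to within statistical distance $2^{-\kappa}$, and gives the outcome to both parties.

*Figure 2: The protocol. Only the last step depends on $\kappa$.*

**Theorem 6.2.** *Let $f$ have sensitivity at most $\Delta$ and be computed by a query circuit with fault weights $(w_g)$. Let $\mathcal M=f+\mu$ and $\mathcal E=f+\tau$. With ideal OT and static active corruptions, $\pi$ statistically UC-realises $\mathcal F_{\mathcal M,\mathcal E}$ for some set of admissible deviations. In particular, $\pi$ is $(\varepsilon,0)$-SIM\*-CDP. For an absolute constant $c$, its size is*

$$O\Big(\sum_g\log^c\frac{2w_g}{\varepsilon\gamma}\Big)+\mathrm{poly}\Big(\kappa,\ \log\frac{\Delta\,w_{\rm tot}}{\varepsilon\gamma}\Big).$$

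### 6.1 Application: Sums, Inner-products and Common Subsequences

Sensitivity is often certified by composing non-expansive maps [29]. Such a certificate also gives fault weights.

**Lemma 6.3.** *Suppose that the gates of $C$ are grouped into an acyclic network of modules. Suppose that each bundle of wires has a metric on its bit strings, which is the absolute difference for the output. Suppose also that, for any two inputs to a module, the sum of the distances on its outgoing bundles is at most the sum on its incoming bundles. Let $D_g$ be the sum of the diameters of the outgoing bundles of the module containing $g$. Then $w_g=\max(1,\lceil D_g/\Delta\rceil)$ are fault weights.*

*Proof.* Compare a faulty evaluation with the correct one. The outgoing distance minus the incoming distance is at most zero for a module without faults, and at most $D_g$ for a module with a faulty gate $g$. Sum over all modules. The internal bundles cancel, and the inputs have distance zero. □

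**Corollary 6.4.** *Let $f(x,y)=\sum_{i=1}^Nf_i(x_i,y_i)$ have sensitivity at most $\Delta$. Let the $f_i$ take values in $\{0,\dots,2\Delta\}$ and be computed by arbitrary query circuits of total size $s$, each with $b=\lceil\log(2\Delta+1)\rceil$ output wires. Then Theorem 6.2 gives a protocol of size*

$$O\Big(s\log^c\frac{2}{\varepsilon\gamma}\Big)+\mathrm{poly}\Big(\kappa,\log\frac{s\Delta}{\varepsilon\gamma}\Big).$$

*Proof.* Pad $N$ to a power of two and add the terms in a balanced tree. An adder at height $j$ has $b+j$ output bits, so it never overflows, and it has $O(b+j)$ gates. Take the adders and the $f_i$ as modules, with distinct records at distance $2^b$. Since $2^b\le4\Delta$, Lemma 6.3 gives weights at most $2^{j+2}$ at height $j\ge0$. The adders contribute

$$\sum_{j\ge1}\frac N{2^j}\cdot O(b+j)\cdot\Big(j+3+\log\frac1{\varepsilon\gamma}\Big)^c=O\Big(Nb\log^c\frac2{\varepsilon\gamma}\Big),$$

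and $Nb=O(s)$. □

When adjacency means changing one record, each term varies by at most $2\Delta$, so the condition on the range holds after subtracting constants. For constant $\varepsilon$ and $\gamma$, the inner-product with bounded entries thus has size $O(N)+\mathrm{poly}(\kappa,\log N)$.

The theorem also covers queries that are not sums over records.

**Corollary 6.5.** *Let $x,y$ be strings of $N$ symbols of $\sigma$ bits each, adjacent if they differ in one symbol. Let $f(x,y)$ be the length of their longest common subsequence. For constant $\varepsilon$ and $\gamma$, Theorem 6.2 gives a protocol with $\Delta=1$ of size $O(\sigma N^2)+\mathrm{poly}(\kappa,\log(\sigma N))$.*

### 6.2 Application: Arbitrary Mechanisms with Short Outputs

With a single node we can treat mechanisms that do not add noise to a number, such as private hypothesis tests.

**Proposition 6.6.** *Let $\mathcal M$ be an $\varepsilon$-SDP mechanism computed by a circuit of size $s$ with $b$ output bits, and let $\mathcal E$ be uniform on $\{0,1\}^b$. With ideal OT and static active corruptions, $\mathcal F_{\mathcal M,\mathcal E}$ can be statistically UC-realised, for some set of admissible deviations, with size $s\cdot\mathrm{poly}(\ell)+\mathrm{poly}(\kappa,\ell)$, where $\ell=b+\log\frac1{\varepsilon\gamma}$.*

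## 7 Conclusion and Outlooks

In this work we have used the free choice of ideal functionality in SIM\*-CDP to lower the cost of active security. Given ideal OT, the protection that a gate needs is governed by its influence on the answer, and the security parameter is needed only for the final release. For sums and constant $\varepsilon,\gamma$, privacy against active adversaries with central accuracy then costs a constant factor more than computing the query in the clear.

Three questions remain. First, our constants are far too large for practice, mainly because of the virtual parties, and a direct construction of all-or-nothing circuits would be valuable. Second, for an arbitrary circuit with $b$ output bits we only have the trivial weights $\lceil2^b/\Delta\rceil$, and hence overhead polynomial in $b$. Third, we do not know whether high-dimensional releases, such as sums of clipped gradients, admit an overhead independent of the dimension.

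## References

[1] G. Asharov and Y. Lindell. 2017. A Full Proof of the BGW Protocol for Perfectly Secure Multiparty Computation. *J. Cryptology* 30.

[2] Y. Aumann and Y. Lindell. 2007. Security Against Covert Adversaries: Efficient Protocols for Realistic Adversaries. In *TCC*.

[3] V. Balcer and S. Vadhan. 2019. Differential Privacy on Finite Computers. *J. Privacy and Confidentiality* 9(2).

[4] A. Beimel, K. Nissim, and E. Omri. 2008. Distributed Private Data Analysis: Simultaneously Solving How and What. In *CRYPTO*.

[5] M. Ben-Or, S. Goldwasser, and A. Wigderson. 1988. Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation. In *STOC*.

[6] E. Boyle, G. Couteau, N. Gilboa, Y. Ishai, L. Kohl, N. Resch, and P. Scholl. 2023. Oblivious Transfer with Constant Computational Overhead. In *EUROCRYPT*.

[7] R. Canetti. 2001. Universally Composable Security: A New Paradigm for Cryptographic Protocols. In *FOCS*.

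[8] F. Capano, J. Böhler, and B. Weggenmann. 2026. SoK: Enhancing Cryptographic Collaborative Learning with Differential Privacy. arXiv:2601.09460.

[9] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs. 2008. Detection of Algebraic Manipulation with Applications to Robust Secret Sharing and Fuzzy Extractors. In *EUROCRYPT*.

[10] I. Damgård, Y. Ishai, and M. Krøigaard. 2010. Perfectly Secure Multiparty Computation and the Computational Overhead of Cryptography. In *EUROCRYPT*.

[11] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. 2006. Our Data, Ourselves: Privacy via Distributed Noise Generation. In *EUROCRYPT*.

[12] R. Eriguchi, A. Ichikawa, N. Kunihiro, and K. Nuida. 2021. Efficient Noise Generation to Achieve Differential Privacy with Applications to Secure Multiparty Computation. In *Financial Cryptography*.

[13] Y. Fu and T. Wang. 2026. Revisiting Continuous Noise Sampling for Multi-Party Differential Privacy. arXiv:2608.27766.

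[14] J. Garay and Y. Moses. 1998. Fully Polynomial Byzantine Agreement for $n>3t$ Processors in $t+1$ Rounds. *SIAM J. Comput.* 27(1).

[15] D. Genkin, Y. Ishai, M. Prabhakaran, A. Sahai, and E. Tromer. 2014. Circuits Resilient to Additive Attacks with Applications to Secure Computation. In *STOC*.

[16] D. Genkin, Y. Ishai, and M. Weiss. 2016. Binary AMD Circuits from Secure Multiparty Computation. In *TCC 2016-B*.

[17] A. Ghosh, T. Roughgarden, and M. Sundararajan. 2012. Universally Utility-maximizing Privacy Mechanisms. *SIAM J. Comput.* 41(6).

[18] O. Goldreich, S. Micali, and A. Wigderson. 1987. How to Play Any Mental Game. In *STOC*.

[19] A. Groce, P. Rindal, and M. Rosulek. 2019. Cheaper Private Set Intersection via Differentially Private Leakage. *PoPETs* 2019(3).

[20] I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, and C. Yan. 2025. Mildly Accurate Computationally Differentially Private Inner Product Protocols Imply Oblivious Transfer. arXiv:2502.15629.

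[21] Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, and A. Sahai. 2011. Efficient Non-interactive Secure Computation. In *EUROCRYPT*.

[22] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. 2008. Cryptography with Constant Computational Overhead. In *STOC*.

[23] Y. Ishai, M. Prabhakaran, and A. Sahai. 2008. Founding Cryptography on Oblivious Transfer – Efficiently. In *CRYPTO*.

[24] J. Kilian. 1988. Founding Cryptography on Oblivious Transfer. In *STOC*.

[25] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. 2010. The Limits of Two-Party Differential Privacy. In *FOCS*.

[26] F. Meisingseth, C. Rechberger, and F. Schmid. 2025. Practical Two-party Computational Differential Privacy with Active Security. *PoPETs* 2025(1), 341–360.

[27] I. Mironov, O. Pandey, O. Reingold, and S. Vadhan. 2009. Computational Differential Privacy. In *CRYPTO*.

[28] K. Nissim, S. Raskhodnikova, and A. Smith. 2007. Smooth Sensitivity and Sampling in Private Data Analysis. In *STOC*.

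[29] J. Reed and B. Pierce. 2010. Distance Makes the Types Grow Stronger: A Calculus for Differential Privacy. In *ICFP*.

[30] F. Wang, J. Mao, Y. Cao, W. Song, C. Chen, and K.-L. Ong. 2026. Verifiable Differential Privacy for Secure Aggregation in Malicious Settings. arXiv:2612.01647.

## A Proofs

### A.1 Proof of Lemma 2.3

Let $P_1$ be honest and consider a product. As receiver, the adversary chooses some $v^*$ and obtains $\zeta=\rho_1+u_1v^*$. Since $\rho_1$ is fresh, we may instead sample $\zeta$ uniformly and define $\rho_1=\zeta+u_1v^*$. As sender, the adversary offers a pair that we can write as $(\rho^*,\rho^*+u^*)$. The share of $P_1$ is

$$u_1v_1+(\zeta+u_1v^*)+(\rho^*+u^*v_1)=(u_1+u^*)(v_1+v^*)+(u^*v^*+\zeta+\rho^*).$$

Adding the affine part of the gate gives $\varphi(u_1+u^*,v_1+v^*)$ plus a bit known to the adversary. For an affine gate, the share is $\varphi(u_1,v_1)$ plus a public constant. □

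### A.2 Proof of Theorem 4.1

*Proof overview.* The attack on the tags determines a corrected value for every tagged gate. A constant check certifies that its gate is correct on these values. We then distinguish cases by the number of blocks with a non-constant check.

*Proof.* The circuit $\Gamma$ has size $s\cdot\mathrm{poly}(m,L)$. Steps (2) and (3) cost a constant factor, and step (4) a factor $O(L)$. Without an attack, $\mathsf e_r=(r+\chi(u,v))\mathsf k_u\mathsf k_v\mathsf k_r=0$, so $\hat B$ has the output distribution of $B$.

Now fix an attack, and let the name of a gate denote its value under the attack. Each tag equals $(u+a_u)(\mathsf k_u+a'_u)+a''_u$ for constants $a_u,a'_u,a''_u$. Put $\tilde u=u+a_u$. Then $\mathsf t_u$ is an affine function of $\mathsf k_u$ with slope $\tilde u$. No accumulator or $\psi$-gate depends on any key.

**Dirty gates.** Consider a gate $r=\chi(u,v)$ in the block of $g=\varphi(g_1,g_2)$. The values $u,v,r$ are determined by one accumulator of $g$, one bit $g_1^i$ and one bit $g_2^j$. So $\mathsf e_r$ is a function of six bits, namely these three and the distinct keys $\mathsf k_u,\mathsf k_v,\mathsf k_r$. Call $r$ *dirty* if this function is not constant. Call $g$ dirty if its block contains a dirty gate.

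Fix the first three bits. Each product in $\mathsf e_r$ has three factors, each affine in a different key. Adding constants to factors or to intermediate results does not change the coefficient of $\mathsf k_u\mathsf k_v\mathsf k_r$. In the attacked $\mathsf e_r$, this coefficient is therefore $\tilde r+\chi(\tilde u,\tilde v)$. If $r$ is not dirty, the coefficient vanishes, so $\tilde r=\chi(\tilde u,\tilde v)$ in every execution.

Define the *logical value* of $g$ as $\tilde g=\tilde g^0+\tilde g^1$. If a binary logical gate is not dirty, we get $\tilde g=\varphi(\tilde g_1,\tilde g_2)$. We call the attack light if at most $t$ logical gates are dirty, and heavy otherwise. This can be decided efficiently.

**Light attacks.** An attack on XOR gates only adds constants. So the logical inputs form a uniform sharing of $\mathbf c+\delta_0$ for a constant $\delta_0$, and the logical coins are uniform. Both are independent of all masks and keys. Likewise, $(o_j)_j$ is the sum of the parties' logical outputs plus a constant.

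Let $T$ be the set of owners of dirty logical gates, so $|T|\le t$. Consider the following adversary against the virtual protocol. It corrupts $T$ and samples all masks and keys itself. At a dirty gate $g$, it knows $\tilde g_1$ and $\tilde g_2$, and from these and the masks it recovers $g_1^0,g_1^1,g_2^0,g_2^1$. It evaluates the attacked block and its checks, and continues with the resulting $\tilde g$. Elsewhere it follows the protocol. It outputs the sum $\mathbf s$ of the corrupted parties' logical outputs and the vector $\mathsf e$ of all checks. It knows the remaining checks because they are constants. This execution has exact joint distribution of the logical values and checks in $\hat B^A$.

By Fact 2.2 we may replace it by an ideal execution. There, a simulator receives $(\mathbf c_i)_{i\in T}$, submits $(\mathbf c'_i)_{i\in T}$, receives output shares $(\mathbf o_i)_{i\in T}$, and outputs $(\mathbf s,\mathsf e)$. The honest outputs sum to $B(\mathbf c+\delta_{\rm in})+\sum_{i\in T}\mathbf o_i$, where

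$$\delta_{\rm in}=\delta_0+\sum_{i\in T}(\mathbf c_i+\mathbf c_i').$$

Since $|T|<m$, everything the simulator receives is uniform and independent of $\mathbf c$ and of the coins of $B$.

Let $\delta_{\rm out}$ be the sum of $\mathbf s$, $\sum_{i\in T}\mathbf o_i$, the constant above, and the attacked sums $\sum_rR_{j,r}\mathsf e_r$. It depends only on the simulator's view and the fresh bits $R_{j,r}$. The output of $\hat B^A$ is distributed as $B(\mathbf c+\delta_{\rm in})+\delta_{\rm out}$. The pair can be sampled by running the simulator on uniform strings.

**Heavy attacks.** Let the *footprint* of a binary logical gate consist of the gate and its two operands. Each logical gate lies in at most three footprints, so a footprint meets at most six others. We can therefore choose at least $t/7$ dirty logical gates with disjoint footprints. Choose one dirty gate in each of their blocks.

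Under any attack, every accumulator of $g$ equals $g^0$ plus a function of the masks of earlier logical gates and of the inputs and coins of $\Gamma$. By induction in topological order, any collection containing at most one accumulator of each logical gate is uniformly distributed. The keys are independent of it.

Hence the chosen checks are non-constant functions of disjoint groups of six independent uniform bits. Each takes any given value with probability at most $63/64$. For every fixed vector $\mathbf a$,

$$\mathbb P(\mathsf e=\mathbf a)\le(63/64)^{t/7}\le e^{-t/448}\le2^{-\lambda}/L .$$

Up to a constant, output bit $j$ equals $o_j+\sum_r(R_{j,r}+a'_{j,r})(\mathsf e_r+a_{j,r})$ for constants $a_{j,r},a'_{j,r}$. Condition on everything except the $R_{j,r}$. If $\mathsf e\ne(a_{j,r})_r$ for every $j$, the output is uniform. By a union bound, this condition fails with probability at most $2^{-\lambda}$. □

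### A.3 Proof of Lemma 5.1

From the definition of $h_d$ and from $\mu\le16\tau$, we have for $1\le d\le W$ that

$$h_W\le h_d\le(W/d)^4h_W,\qquad h_0\le\frac{32W^4}{\gamma}\,h_W,\tag{2}$$

$$|\ln h_W(z)-\ln h_W(z')|\le\frac{\alpha|z-z'|}{8W}.\tag{3}$$

Put $p_0=c_0\varepsilon\gamma$, with $c_0\le1/16$, and $U=\sum_iw_i\xi_i$. The probability to be estimated is $\mathbb E[h_d(z-\bar f)]$. By (3) and condition 1, $h_W(z-\bar f)$ is always within a factor $e^{\varepsilon/8}$ of $h_W(z-f_0)$.

**Lower bound.** The event $d=0$ requires $\xi_1=1$. So $\mathbb P(d\ge1)\ge1-p_0\ge e^{-\varepsilon/8}$, and the bound follows from (2).

**Upper bound.** Let $Q=(W/d)^4$ if $d\ge1$, and $Q=32W^4/\gamma$ if $d=0$. By (2), it suffices to show $\mathbb E[Q]\le1+\varepsilon/8$. If $U\le W/2$, then $d\ge1$, and convexity gives $Q\le(1-U/W)^{-4}\le1+30U/W$. Since $\mathbb E[U]\le p_0W$,

$$\mathbb E[Q]\le1+30p_0+\frac{32W^4}{\gamma}\,\mathbb P(U>W/2).\tag{4}$$

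Let $r=\sqrt W$. At most $r$ indices have $w_i>r$. The probability that one of them has $\xi_i=1$ is at most $r\cdot p_0r^{-9}=p_0W^{-4}$.

Let $U'$ be the contribution of the other indices to $U$. We expand the product below, apply condition 3 to each term, and use $e^a-1\le2a$ on $[0,1]$:

$$\mathbb E\big[e^{U'/r}\big]=\mathbb E\prod_{w_i\le r}\big(1+\xi_i(e^{w_i/r}-1)\big)\le\prod_{w_i\le r}\Big(1+\frac{2p_0w_i}r\Big)\le e^{2p_0r}.$$

Markov's inequality for $e^{U'/r}-1$ now gives

$$W^4\,\mathbb P(U'>W/2)\le r^8\,\frac{e^{2p_0r}-1}{e^{r/2}-1}\le p_0\cdot\frac{2r^9e^{r/4}}{e^{r/2}-1}.$$

The last fraction is bounded for $r\ge1$. So (4) yields $\mathbb E[Q]\le1+O(p_0/\gamma)=1+O(c_0\varepsilon)$, which suffices when $c_0$ is small enough. □

### A.4 Proof of Theorem 6.2

*Proof overview.* The simulator turns the adversary's behaviour into a configuration that does not depend on $x$. A configuration determines an input $y'$ and a damage $W$. If $W=0$ the execution is correct, and otherwise Lemma 5.1 applies with the same $W$ for every $x$.

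*Proof.* By Fact 2.1 and UC composition, we may let an ideal functionality with abort evaluate the root exactly, at a statistical cost of $O(2^{-\kappa})$. Without corruptions no node is alarmed, and the outcome is a sample of $\mathcal M(x,y)$. By symmetry, let $P_2$ be corrupted.

**The simulator.** The simulator answers the adversary's OT choices with uniform bits and extracts an attack on $\hat C$, as in Lemma 2.3. The string that the adversary sends to the root is an additive shift of the root's inputs. The simulator classifies each other node as light or heavy, and samples $(\delta_{\rm in},\delta_{\rm out})$ for each light node. We count the root as light.

Call these shifts, together with the attacks on the heavy nodes, a *configuration*. Let $V(x)$ be the outcome of the following experiment.

- $P_1$ supplies fresh encodings of $x$, and the input wires of $P_2$ carry zero strings.
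- The light nodes work correctly apart from their shifts.
- The heavy nodes run their attacked circuits.

Different nodes use independent coins. By Lemma 2.3 and Theorem 4.1, a sample of $V(x)$ therefore has the same joint distribution with the adversary's view as the real outcome.

An input wire of $P_2$ into a light node delivers a fixed string. If this string is valid, it defines the corresponding bit of $y'$. All other bits of $y'$ are set to zero. Call a wire into a light node *tampered* if one of the following holds:

- it comes from a heavy node;
- it comes from a light node or from $P_1$, and its total shift is nonzero;
- it is an input wire of $P_2$ that delivers an invalid string.

Call a node *suspect* if it is heavy or has a tampered incoming wire. These notions depend only on the configuration. A node that is not suspect reads exactly what was sent to it and is never alarmed.

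If no node is suspect, then $V(x)=\mathcal M(x,y')$, and the simulator sends $(\mathsf{Input},y')$. Otherwise it sends $(\mathsf{Cheat},y',V)$, indexed by the configuration. It forwards the outcome and the adversary's delivery decision. The simulator is efficient and the simulation is perfect. It remains to show that every configuration with a suspect node gives an admissible deviation. We fix such a configuration and any $x$.

**Tampered wires are detected.** For a wire $e$ into $\nu$, write $p_e=p(w_\nu)$ and $\lambda_e=\lambda_\nu$, so that $2\cdot2^{-\lambda_e}\le p_e$. We claim that, for every set $J$ of tampered wires,

$$\mathbb P(\text{all wires in }J\text{ deliver valid strings})\le\prod_{e\in J}p_e.\tag{5}$$

Go through the senders in topological order, conditioning on all earlier values. Suppose that the current sender has a nonempty set $J'\subseteq J$ of outgoing wires.

- If it is $P_1$ or a light node, its encodings are fresh and independent given their contents. The code gives the bound $\prod_{e\in J'}p_e$.
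- If it is a heavy node $\nu$, the bound is $\prod_{e\in J'}2^{-\lambda_e}+2^{-\Lambda_\nu}\le2\prod_{e\in J'}2^{-\lambda_e}\le\prod_{e\in J'}p_e$.
- If it is $P_2$, the probability is zero.

Multiplying these bounds proves (5).

**The damage estimate.** Let $T^*$ be the set of suspect nodes that have no suspect proper ancestor in the tree, where the root is an ancestor of all other nodes. Let $W=\sum_{\nu\in T^*}w_\nu\ge1$.

The parent of a heavy node is suspect. So each $\nu\in T^*$ is light and has a tampered incoming wire. Choose one such wire, and let $\xi_\nu$ indicate that it delivers a valid string. Then (5) gives condition 3 of Lemma 5.1.

The report of $\nu\in T^*$ lies in $[0,w_\nu]$, and it equals $w_\nu$ when $\xi_\nu=0$. No node outside the subtrees of $T^*$ is suspect. These nodes add their children's reports correctly, and their caps are never exceeded. Hence $d$ is the sum of the reports of $T^*$, which gives condition 2.

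**The value.** Suppose that the root is not suspect. Every gate of $C$ that is not suspect acts correctly on what was sent to it. So $\bar f$ is an output of $C$ on $(x,y')$ with faults only at suspect gates. These all lie in the subtrees of $T^*$, so their total weight is at most $W$. Definition 6.1 gives $|\bar f-f(x,y')|\le\Delta W$.

If the root is suspect, then $W=w_{\rm tot}$, and the same bound follows by taking $T$ to be all gates. This is condition 1.

**Admissibility.** Lemma 5.1 shows that, for all $x$ and all $z\in\mathbb Z$,

$$e^{-\varepsilon/4}\le\frac{\mathbb P(V(x)=z)}{h_W(z-f(x,y'))}\le e^{\varepsilon/4}.\tag{6}$$

Since $e^{\varepsilon/4}h_W\le2h_1=\gamma\tau$, we obtain (1). For adjacent $x,x'$, inequalities (3) and (6) give

$$\mathbb P(V(x)=z)\le e^{\varepsilon/2+\varepsilon/8}\,\mathbb P(V(x')=z).$$

For the outcome $\perp$, let $H=\sum_zh_W(z)\le1/2$. Summing (6) over $z$ and using $\varepsilon\le1$, we get

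$$\frac{\mathbb P(V(x)=\perp)}{\mathbb P(V(x')=\perp)}\le\frac{1-e^{-\varepsilon/4}H}{1-e^{\varepsilon/4}H}\le1+\frac{\sinh(\varepsilon/4)}{1-e^{1/4}/2}\le1+\varepsilon .$$

Thus $V$ is $\varepsilon$-SDP, and the deviation is admissible.

**Size.** Put $\ell_\nu=\log(2w_\nu/(\varepsilon\gamma))\ge1$, and let $\ell_*$ be its value at the root. By Theorem 4.1, the hardened circuit of a node has size polynomial in its own $\ell_\nu$ and in those of the at most three nodes it feeds. Every node except the root has at most two incoming wires. The root has $O(\log(2\Delta w_{\rm tot}))$ of them, since every output string is within $\Delta w_{\rm tot}$ of $f(x,y)$. So, up to the additive term in the theorem, encoding the inputs and evaluating $\hat C$ cost $O(\sum_\nu\ell_\nu^c)$ for an absolute constant $c$.

Consider a tree node $\nu$ at height $j$ that is not the first at that height. Because the leaves are sorted, $\ell_\nu\le j+\ell_g\le(j+1)\ell_g$ for each of the $2^j$ leaves $g$ of the preceding node. Height $j$ therefore contributes at most

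$$(j+1)^c\,2^{-j}\sum_g\ell_g^c+\ell_*^c .$$

Summing over the $O(\ell_*)$ heights gives $O(\sum_g\ell_g^c+\ell_*^{c+1})$.

Finally, we need the root to within distance $2^{-\kappa}$. A sample of $\mathrm{Geo}$ is the difference of two one-sided geometric variables, whose binary digits are independent coins [11]. To sample $\tau$, let $K$ be a power of two within a factor two of $32/\alpha$. Choose $j\ge0$ with probability $2^{-j-1}$, and then $z$ uniformly in $[-2^jK,2^jK)$. This proposal has explicit rational probabilities of order at least $K/(K+|z|)^2$, so rejection sampling succeeds with constant probability. It suffices to truncate $j$, the number of trials and all precisions at $O(\kappa+\log(1/\alpha))$. The root thus has a circuit of size $\mathrm{poly}(\kappa,\ell_*,\log\Delta)$, and Fact 2.1 completes the proof. □

### A.5 Proof of Corollary 6.5

For a binary matrix $m$, let $L(i,j)$ be the length of the longest chain of ones, strictly increasing in both coordinates, in its first $i$ rows and $j$ columns. Changing one row or column changes $L(N,N)$ by at most one. With $m_{ij}=[x_i=y_j]$ we have $f(x,y)=L(N,N)$, so $\Delta=1$.

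We use an $N\times N$ array of cells with $O(\sigma)$ gates each. Cell $(i,j)$ passes $x_i$ to the right and $y_j$ downwards. It receives the bits

$$a=L(i-1,j)-L(i-1,j-1),\qquad b=L(i,j-1)-L(i-1,j-1)$$

from above and from the left, with zeros at the boundary. It sends $\max(a,b,m_{ij})-b$ downwards and $\max(a,b,m_{ij})-a$ to the right. A tree of adders sums the $N$ bits leaving the last row, which gives $L(N,N)$.

For fixed $m_{ij}$, the cell is non-expansive on $(a,b)$ in Hamming distance. It outputs $(1-b,1-a)$ if $m_{ij}=1$, and $(a\wedge\neg b,\ b\wedge\neg a)$ otherwise.

Suppose that $k$ cells contain faults. Let $m'$ record the comparisons actually made by the other cells, and let it agree with $m$ at the faulty cells. Then $m'$ differs from $m$ only in at most $k$ rows and $k$ columns, so its longest chain has length within $2k$ of $f(x,y)$. With $m'$ hard-wired, the argument of Lemma 6.3 applies to the remaining network. The output differs from that length by at most $2k$ plus the diameters of the faulty adders.

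So weight 4 in the cells and weight $2^{j+1}$ in the adders at height $j$ are fault weights. The size is bounded as in Corollary 6.4. □

### A.6 Proof of Proposition 6.6

We use the protocol of Figure 2 with one node and a root. Let $p=\varepsilon\gamma2^{-b}/8$, and use $\lambda=\lceil\log(2/p)\rceil$ for all encodings and for $\mathsf{Harden}$. The node decodes the inputs and runs $\mathcal M$. On a single wire, it sends the result and a bit saying whether it is alarmed.

If that wire is valid and reports no alarm, the root outputs the result. Otherwise it samples from the fallback distribution $q$, which is a uniform string with probability $\gamma/2$ and $\perp$ with the remaining probability. The size bound follows from Theorem 4.1 and Fact 2.1.

The simulator is that of Appendix A.4. If the root is suspect, its wire is tampered. If only the node is suspect, it is light, it has a tampered input wire, and its alarm reaches the root. In both cases the argument for (5) shows that the fallback is used with probability at least $1-p$. So for every $x$ and every outcome $z$, including $\perp$,

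$$(1-p)\,q(z)\le\mathbb P(V(x)=z)\le q(z)+p\le(1+\varepsilon/4)\,q(z),$$

where we used $q(z)\ge\gamma2^{-b}/2=4p/\varepsilon$. The ratio of the two bounds is at most $e^\varepsilon$. For $z\ne\perp$, the upper bound is at most $\gamma2^{-b}$. Hence the deviation is admissible. □
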